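\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Greedy Maximal Scheduling Has Efficiency Ratio $\Theta(\log\log n/n)$ in Uniformly Random Wireless Networks Under Physical Interference Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Greedy maximal scheduling (GMS), which admits links in order of queue length, is a standard centralized benchmark for localized schedulers. Under the physical interference model it is known to fail on specially built topologies. We show that it also fails on typical ones. Consider $n$ links placed uniformly at random in a square at constant density, with lengths between two positive constants, fixed powers determined by length, and path-loss exponent $\kappa>2$. Let arrivals be i.i.d.\ over time and possibly correlated across links. With high probability, the largest common arrival rate that GMS is guaranteed to stabilize is $(1+o(1))\ln\ln n/(n\ln(1+2/\kappa))$, although the network can carry $\Omega(1/\log n)$ per link. For the same class of traffic, the efficiency ratio of GMS is $\Theta(\log\log n/n)$. Independence does not restore a constant ratio: with independent Poisson arrivals at suitable unequal rates, GMS is unstable at a polynomially small fraction of the capacity region. All results hold for every tie-breaking rule.
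\end{abstract}

\begin{IEEEkeywords}
greedy maximal scheduling, longest queue first, physical interference model, random networks, capacity region.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{link} scheduler decides in each time slot which links of a wireless network transmit. Choosing a feasible set of maximum total queue length achieves the whole capacity region \cite{TE}, but is computationally hard. The usual substitute is greedy maximal scheduling (GMS), also called longest queue first. It scans the links from the longest queue to the shortest and admits each link that keeps the schedule feasible.

Under binary interference models this choice is well supported. GMS achieves at least $1/6$ of the capacity region in geometric networks with hop-based interference \cite{JLS}, and at least $1/2$ under primary interference, where its behavior on random networks has also been analyzed \cite{WW}.

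Under the physical model, interference adds up over all transmitters. Le \emph{et al.}\ \cite{Le} showed that the guarantee of GMS then vanishes on worst-case topologies. Such examples do not tell us what happens in an ordinary deployment, and GMS continues to serve as a proxy for the optimum. Zhou \emph{et al.}\ \cite{Zhou}, for instance, design localized schedulers by partition and shifting and evaluate them against centralized GMS on a uniformly random network. They report roughly half the throughput of GMS, and they point out that additive interference makes GMS itself hard to localize. This raises a basic question. How much throughput does centralized GMS guarantee on a random network?

We answer the question up to a factor $1+o(1)$. The guarantee is only slightly better than that of serving one link per slot. Since simple localized rules achieve a constant fraction of the capacity region, they are ahead of the centralized benchmark, in guaranteed throughput, by a factor that is almost linear in the network size.

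Our results concern $n$ random links at constant density, with lengths between two positive constants, fixed powers determined by length, and path-loss exponent $\kappa>2$. Let
\begin{equation}
k_n=\frac{\ln\ln n}{\ln(1+2/\kappa)}.
\end{equation}
The following hold with high probability, for every tie-breaking rule.

\begin{enumerate}
\item \emph{A sharp threshold.} Let arrivals be i.i.d.\ over time, with finite variance and arbitrary correlation across links. GMS is stable whenever all rates are at most $(1-\varepsilon)k_n/n$. It is unstable for some traffic with the same rate $(1+\varepsilon)k_n/n$ on every link (Theorem~\ref{th:main}).
\item \emph{The efficiency ratio.} For that class of traffic, the fraction of the capacity region guaranteed by GMS is $\Theta(\log\log n/n)$ (Theorem~\ref{th:eff}).
\item \emph{Independent arrivals.} There are unequal rates, within an $n^{-c}$ fraction of the capacity region for some $c=c(\kappa)>0$, at which independent Poisson arrivals make GMS unstable from every initial state (Theorem~\ref{th:ind}).
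\end{enumerate}

Section II gives the models. Section III proves the first two results and Section IV the third. Section V reviews related work, Section VI discusses consequences and limitations, and Section VII concludes. Three probabilistic lemmas are proved in the appendices.

\section{Models and Assumptions}

\subsection{Network communication model}
The network $E$ consists of $n$ independent random links. The sender $x_l$ of link $l$ is uniform in the square $\mathcal D=[0,\sqrt n]^2$. Its receiver is $y_l=x_l+z_l$. The \emph{displacement} $z_l$ is independent of $x_l$ and has a fixed distribution $\nu$ on $\{z: r\le\|z\|\le R\}$, where $r>0$. Any other constant density reduces to this case by rescaling.

``With high probability'' (w.h.p.) means with probability tending to $1$ over the choice of $E$. Implicit constants may depend on the model parameters and on $\varepsilon$, but not on $n$, which is assumed large.

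\subsection{Interference model}
Link $l$ uses power $P_l=P\|z_l\|^{\beta}$, for constants $P>0$ and $\beta\ge0$. This covers both power settings of \cite{Zhou}. A set $S$ is \emph{feasible} if every $j\in S$ satisfies
\[
\frac{\eta P_j\|z_j\|^{-\kappa}}{\xi+\sum_{i\in S\setminus\{j\}}\eta P_i\|x_i-y_j\|^{-\kappa}}\ge\sigma .
\]
Here $\kappa>2$, $\eta>0$, $\sigma>0$ and $\xi\ge0$ are constants. We assume that the tolerable interference $I_j=\eta P_j\|z_j\|^{-\kappa}/\sigma-\xi$ is positive for every length in $[r,R]$. The \emph{affectance} of $i$ on $j$ is
\[
a(i,j)=\Bigl(\frac{\rho_{ij}}{\|x_i-y_j\|}\Bigr)^{\kappa},\qquad \rho_{ij}=\Bigl(\frac{\eta P_i}{I_j}\Bigr)^{1/\kappa}.
\]
The radius $\rho_{ij}$ is continuous in $z_i,z_j$ and lies between two positive constants. The \emph{slack} of $j$ in $S$ is $1-\sum_{i\in S\setminus\{j\}}a(i,j)$. Thus $S$ is feasible exactly when no member has negative slack. A feasible set is \emph{maximal} if no other link of $E$ can be added to it.

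Put $\alpha=2/\kappa<1$. We use three elementary facts.
\begin{itemize}
\item[(F1)] For fixed $j$ and $z_i$, the positions $x_i$ with $p\le a(i,j)\le p'$ form an annulus of area $\pi\rho_{ij}^2(p^{-\alpha}-p'^{-\alpha})$.
\item[(F2)] Any two links of $E$ have $a(i,j)=\Omega(n^{-\kappa/2})$.
\item[(F3)] Senders at distance $\Omega(d)$ from each other and from $y_j$ have total affectance $O(d^{-\kappa})$ on $j$.
\end{itemize}
Fact (F3) follows by summing over rings of width $d$, since $\kappa>2$. It gives the standard grid coloring, as in \cite{GOW}.

\begin{lemma}\label{lem:color}
A link set with at most $h$ senders in each cell of a grid of constant side can be partitioned into $O(h)$ sets in which every slack is at least $1/2$.
\end{lemma}
\begin{IEEEproof}
Form each set from cells whose coordinates agree modulo a large constant, taking at most one link per cell. Apply (F3).
\end{IEEEproof}

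W.h.p.\ every unit cell contains $O(\log n)$ senders. Hence $E$ splits into $O(\log n)$ such sets.

\subsection{Traffic models and scheduling}
Time is slotted and flows are single-hop. A \emph{traffic} is a sequence of arrival vectors $A(t)$ that are i.i.d.\ over time, with finite second moments and rates $\lambda_l=\Ex A_l(t)$. Arrivals at different links in the same slot may be dependent. The schedule $S(t)$ is a feasible set of backlogged links, and
\[
Q(t+1)=Q(t)-\one_{S(t)}+A(t+1).
\]
Queues start empty unless stated otherwise. The system is \emph{stable} if $\limsup_{T}\frac1T\sum_{t<T}\sum_l\Ex Q_l(t)<\infty$. Each of our instability results gives almost sure linear growth of the backlog, so it does not depend on the details of this definition.

The \emph{capacity region} $\Lambda$ is the convex hull of the vectors $\one_S$ with $S$ feasible \cite{TE}. By Lemma~\ref{lem:color}, w.h.p.\ it contains a vector whose entries are all $\Omega(1/\log n)$.

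GMS scans the backlogged links in nonincreasing order of $Q_l(t)$ and accepts each link that keeps the accepted set feasible. Ties are broken by an arbitrary rule, which may use the positions, the past and random bits. The \emph{efficiency ratio} is the supremum of all $\gamma$ such that GMS is stable under every traffic with rate vector in $\gamma\Lambda$.

\section{The Guaranteed Throughput Under General Traffic}

\subsection{Basic idea}
By (F2), a scheduled link with slack $o(n^{-\kappa/2})$ blocks every unscheduled link. We ask how many links are needed to bring a typical receiver to that state.

Suppose its slack is $s$. The closest senders that it can still tolerate are at distance about $s^{-1/\kappa}$. About $s^{-\alpha}$ senders lie at that scale, so the best fitting one leaves slack about $s^{1+\alpha}$. The slack can therefore fall doubly exponentially, and about $k_n$ links suffice.

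We show that maximal sets of this size cover the network evenly. Traffic that arrives on one such set in each slot then keeps GMS at about $k_n$ packets per slot. Conversely, few receivers can be saturated by substantially fewer links, and this yields stability below the threshold.

\subsection{Detailed description}
The construction starts from two links, only one of which is nearly saturated.

\begin{lemma}\label{lem:seed}
There are constants $\theta,c_0>0$ and a set $\mathcal N$ with $\nu(\mathcal N)>0$ such that the following holds for all small $\delta>0$. For $z_j,z_i\in\mathcal N$ there is a region of area $c_0\delta$, fixed relative to $x_j$, in which every position $x_i$ gives
\[
1-2\delta\le a(i,j)\le1-\delta,\qquad a(j,i)\le1-\theta,
\]
and $r<\|x_i-x_j\|=O(1)$.
\end{lemma}
\begin{IEEEproof}
Take $z$ in the support of $\nu$, and let $\rho$ be the value of $\rho_{ij}$ when $z_i=z_j=z$. For these displacements and $x_i=y_j+\rho z/\|z\|$ we have
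\[
a(i,j)=1,\qquad a(j,i)=\Bigl(\frac{\rho}{\rho+2\|z\|}\Bigr)^\kappa<1,
\]
and $\|x_i-x_j\|=\rho+\|z\|$. Let $\mathcal N$ be a small neighborhood of $z$. By continuity, the claims hold in a sector of small fixed angle of the annulus $1-2\delta\le a(i,j)\le1-\delta$. By (F1) this sector has area $\Omega(\delta)$. Narrow it to area exactly $c_0\delta$.
\end{IEEEproof}

We call such a pair $(j,i)$ a \emph{$\delta$-seed}. Now let $\delta_1=o(1)$ and $\delta_{u+1}=\delta_u^{\,b}$, where $b\in(1,1+\alpha)$ is bounded away from both ends of this interval.

\begin{definition}
A \emph{chain} with \emph{offset} $f\in[0,\delta_1/4]$ is a sequence of links $(i_0,\dots,i_K)$, $K\ge2$, such that $(i_0,i_1)$ is a $\delta_1$-seed and
\begin{equation}\label{eq:chain}
\delta_u\le 1-f-\sum_{v=1}^{u}a(i_v,i_0)\le2\delta_u\qquad(2\le u\le K).
\end{equation}
The link $i_0$ is the \emph{head}. The offset is $0$ unless stated.
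\end{definition}

The offset reserves room at the head for interference from outside the chain.

\begin{lemma}\label{lem:chain}
Chains have the following properties.
\begin{enumerate}
\item[(a)] For $u\ge2$, $\delta_{u-1}/2\le a(i_u,i_0)\le2\delta_{u-1}$. Hence $i_u$ is at distance $\Theta(\delta_{u-1}^{-1/\kappa})$ from the head.
\item[(b)] Given $i_0,\dots,i_{u-1}$ and the displacement of $i_u$, $u\ge2$, the sender positions allowed by (\ref{eq:chain}) form an annulus of area at least $H_u=c_1\delta_{u-1}^{\,b-1-\alpha}$, for a constant $c_1>0$.
\item[(c)] A chain is feasible, and its members other than the head have slack at least $\theta/2$. Its senders are more than $r$ apart.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The ratios $\delta_{u+1}/\delta_u\le\delta_1^{b-1}$ tend to $0$ uniformly. Condition (\ref{eq:chain}) therefore confines $a(i_u,i_0)$ to an interval of length $\delta_u$ inside $[\delta_{u-1}/2,2\delta_{u-1}]$. This gives (a), and (F1) gives (b).

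By (a), successive distances from the head grow by factors tending to infinity. So for $u\ge2$, link $i_u$ is at distance $\Omega(\delta_{u-1}^{-1/\kappa})$ from all earlier members. Its affectance to or from each of them is $O(\delta_{u-1})$. All affectances other than the two inside the seed thus sum to $O(\sum_{u\ge2} u\delta_{u-1})=o(1)$. Together with Lemma~\ref{lem:seed} and (\ref{eq:chain}), this proves (c).
\end{IEEEproof}

\subsection{Theoretical analysis and proof}
The main step is to spread chains of length about $k_n$ evenly over the network.

\begin{lemma}\label{lem:spread}
Fix $\varepsilon>0$. W.h.p.\ there is a probability distribution on maximal feasible sets under which each link appears with probability at most $(1+\varepsilon)k_n/n$. The links that appear with positive probability can be partitioned into $O(1)$ feasible sets.
\end{lemma}
\begin{IEEEproof}
See Appendix A.
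\end{IEEEproof}

We also need chains of constant length, although far fewer of them. Put
\[
\zeta=\frac1{3\kappa},\qquad L=n^{1/2-\zeta},\qquad m=\lfloor n^\zeta\rfloor .
\]
Near each corner of $\mathcal D$ fix $m$ squares of side $L$, called \emph{boxes}, at distance at least $L$ from each other. They fit within distance $O(L\sqrt m)=o(\sqrt n)$ of the corner.

\begin{lemma}\label{lem:short}
Let $b=1+1/\kappa$, and let $K=K(\kappa)\ge2$ be a constant with $\kappa b^{1-K}\le\min\{1/2,(\kappa-2)/4\}$. Let $\delta$ be either $n^{-\kappa/2}/\ln n$ or $n^{(1-\kappa)/2}$, and choose $\delta_1$ so that $\delta_K=\delta$. Then $n^{1-\kappa/2}=o(\delta_1)$. Moreover, w.h.p.\ each box contains a seed that, for every multiple $f$ of $\delta$ in $[0,\delta_1/4]$, extends to a chain with offset $f$ whose senders lie in the box.
\end{lemma}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

Short chains allow us to make the coverage in Lemma~\ref{lem:spread} exactly uniform.

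\begin{lemma}\label{lem:cone}
Fix $\varepsilon>0$. W.h.p.\ every vector $d\in[\varepsilon,1]^E$ is a nonnegative combination of indicator vectors of maximal feasible sets.
\end{lemma}
\begin{IEEEproof}
Call a set $B$ \emph{light} if its senders lie in one quadrant of $\mathcal D$ and all its slacks are at least $1/2$. We first show that a light set can be completed to a maximal set in $m$ disjoint ways.

Apply Lemma~\ref{lem:short} with $\delta=n^{-\kappa/2}/\ln n$ to a box at the corner opposite to $B$. The total affectance of $B$ on any link in this box is $O(n^{1-\kappa/2})=o(\delta_1)$. Round its value at the head of the seed up to a multiple $f$ of $\delta$, and take the chain $T$ with offset $f$. In $B\cup T$ the head has slack in $[\delta,3\delta]$, and all other slacks are positive. By (F2), $B\cup T$ is maximal. The $m$ boxes give disjoint chains.

Now let $\omega\in\mathbb R^E$ satisfy $\omega\cdot\one_S\ge0$ for all maximal $S$. By Farkas' lemma it suffices to prove $\omega\cdot d\ge0$. Let $\omega^+$ be the sum of the positive entries of $\omega$, and let $-\omega^-$ be the sum of the negative entries. For a light set $B$, one of its $m$ chains has $\omega\cdot\one_T\le\omega^+/m$. Hence $-\omega\cdot\one_B\le\omega^+/m$. By Lemma~\ref{lem:color}, the links with negative entries split into $O(\log n)$ light sets. Therefore
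\[
\omega^-\le O(\log n)\,\omega^+/m\le\varepsilon\omega^+,
\]
and $\omega\cdot d\ge\varepsilon\omega^+-\omega^-\ge0$.
\end{IEEEproof}

For the converse, call a link $j$ \emph{$k$-fragile} if some set of at most $k$ other links has total affectance on $j$ in $[1-1/n,1]$.

\begin{lemma}\label{lem:fragile}
Fix $0<\varepsilon<1$ and let $k=\lfloor(1-\varepsilon)k_n\rfloor$. W.h.p.\ at most $n/k^2$ links are $k$-fragile.
\end{lemma}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\begin{theorem}\label{th:main}
Fix $0<\varepsilon<1$. In the model of Section II, the following hold w.h.p.\ for every tie-breaking rule.
\begin{enumerate}
\item[(a)] GMS is stable under every traffic whose rates are all at most $(1-\varepsilon)k_n/n$.
\item[(b)] For every $\lambda\in[(1+\varepsilon)k_n/n,\,1]$ there is a traffic, correlated across links, under which every queue of GMS grows linearly almost surely. It has rate $\lambda$ on every link and at most two arrivals per link per slot.
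\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The first phase proves (a) and the second proves (b).

\textbf{Phase I.} Let $k=\lfloor(1-\varepsilon/2)k_n\rfloor$ and $N_0=n^\alpha\ln n$. Consider a feasible set $S$ with fewer than $k$ links, none of them $k$-fragile. All its slacks exceed $1/n$. For a large constant $C$, a link whose sender is farther than $Cn^{1/\kappa}$ from all senders of $S$ has affectance at most $1/n$ to and from each member. Such a link can be added to $S$. By the Chernoff bound, w.h.p.\ every disk of radius $Cn^{1/\kappa}$ around a sender contains $O(n^\alpha)$ senders. So all but $O(kn^\alpha)\le N_0$ links can be added.

It follows that whenever more than $N_0$ links are backlogged, GMS serves at least $k$ links or serves a fragile link.

Give weight $k$ to each packet at a fragile link and weight $1$ to every other packet. Let $W$ be the total queued weight and $\bar\lambda=(1-\varepsilon)k_n/n$. By Lemma~\ref{lem:fragile}, the mean weight arriving per slot is at most $\bar\lambda n(1+1/k)\le k-2$. Define
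\[
V=\tfrac12W^2+\tfrac12\Gamma\sum_lQ_l^2,\qquad \Gamma=k(k+2)N_0 .
\]
Since $\alpha<1$, we have $\Gamma\bar\lambda\le1$.

In the following drift bounds we omit additive terms that are bounded independently of $Q$. GMS always serves a longest queue, so the drift of the second term of $V$ is at most
\[
\Gamma\Bigl(\bar\lambda\sum_lQ_l-Q_{\max}\Bigr)\le W-\Gamma Q_{\max}.
\]
If more than $N_0$ links are backlogged, the served weight is at least $k$, and the drift of the first term is at most $-2W$. Otherwise that drift is at most $kW$, while $W\le kN_0Q_{\max}$ gives $\Gamma Q_{\max}\ge(k+2)W$. In both cases the drift of $V$ is at most $C'-W$, with $C'$ independent of $Q$. Summing over time proves stability.

\textbf{Phase II.} Take the distribution of Lemma~\ref{lem:spread} with parameter $\varepsilon/4$. Its vector $p$ of inclusion probabilities has entries at most $\lambda_0=(1+\varepsilon/4)k_n/n$. The entries of $(1+\varepsilon/4)\lambda_0\one_E-p$ are positive and within a constant factor of each other. By Lemma~\ref{lem:cone}, this vector is a nonnegative combination of maximal sets. Add the combination to the distribution and divide by the total weight, which is at least $1$. We obtain a distribution on maximal sets under which all links have the same inclusion probability
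\[
\lambda_1\le(1+\varepsilon/4)\lambda_0<\lambda .
\]

We now use the arrival pattern of local pooling theory \cite{DW,JLS}. In each slot draw a set $T(t)$ from this distribution and an independent bit $X(t)$ of mean $\lambda-\lambda_1$. Let
\begin{equation}\label{eq:traffic}
A(t)=\one_{T(t)}+X(t)\one_E .
\end{equation}
We claim that $Q(t)=\one_{T(t)}+\bigl(\sum_{s=1}^tX(s)\bigr)\one_E$ for $t\ge1$. This is true for $t=1$. If it holds at time $t$, the links of $T(t)$ have strictly the longest queues. GMS accepts all of them because $T(t)$ is feasible, and accepts nothing else because $T(t)$ is maximal. So the claim holds at time $t+1$. Every queue therefore grows at rate $\lambda-\lambda_1>0$.
\end{IEEEproof}

\begin{theorem}\label{th:eff}
In the model of Section II, w.h.p.\ the efficiency ratio of GMS is $\Theta(\log\log n/n)$ for every tie-breaking rule.
\end{theorem}
\begin{IEEEproof}
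Since $\gamma\Lambda\subseteq[0,\gamma]^E$, the lower bound follows from Theorem~\ref{th:main}(a). For the upper bound, take the distribution of Lemma~\ref{lem:spread} with $\varepsilon=1/2$, and let $U$ be the set of links that it uses. Apply (\ref{eq:traffic}) with $\one_U$ in place of $\one_E$ and with $\Ex X(t)=k_n/n$. The same induction shows that the queues of $U$ grow linearly. The rates are at most $3k_n/n$ on $U$ and zero elsewhere. As $U$ is a union of $O(1)$ feasible sets, the rate vector lies in $O(k_n/n)\Lambda$.
\end{IEEEproof}

\section{Instability Under Independent Poisson Arrivals}

The traffic (\ref{eq:traffic}) keeps the queues aligned. Independent arrivals destroy the alignment, and such fluctuations can stabilize GMS where aligned traffic does not \cite{DW}. We therefore need a different argument. We choose links for which GMS itself keeps many chains close to the front of its scan, so that in nearly every slot some chain gets ahead by chance.

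Apply Lemma~\ref{lem:short} with $\delta=n^{(1-\kappa)/2}$ and offset $0$ to the $m$ boxes at one corner. Call the links of the resulting $m$ chains \emph{jammers}, and let $J$ be their union. Put
\[
\lambda=n^{-\zeta/(8K+8)},\qquad M=\lfloor\sqrt n/\lambda^3\rfloor\le n^{2/3}.
\]
Choose a set $G$ of $M$ links, called \emph{victims}, in the opposite quadrant, with senders $\Omega(n^{1/6})$ apart. This is possible w.h.p., by taking one link from each of $M$ separated squares of side $\Theta(n^{1/6})$. Only $J\cup G$ will receive traffic.

\begin{lemma}\label{lem:struct}
There are constants $c_2,C_2>0$ with the following properties.
\begin{enumerate}
\item[(a)] In a subset of $J\cup G$, only the head of a fully included chain can have negative slack. In particular $G$ is feasible.
\item[(b)] The set $J$ together with at most $c_2\sqrt n$ victims is feasible.
\item[(c)] A feasible set that includes a whole chain has at most $C_2\sqrt n$ victims.
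\item[(d)] On any head, every other jammer has larger affectance than every victim.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
By (F3), the other chains together have affectance $O(L^{-\kappa})=O(n^{1/3-\kappa/2})=o(\delta)$ on any jammer. The affectance between a victim and a jammer is $\Theta(n^{-\kappa/2})=\Theta(\delta/\sqrt n)$ in either direction. The victims have total affectance $o(1)$ on any one victim. By Lemma~\ref{lem:chain}(c), only heads can therefore have negative slack.

If a member of its chain is absent, a head gains at least
\[
\delta_{K-1}/2=\tfrac12\,n^{\kappa/(\kappa+1)-\kappa/2}.
\]
Since $\kappa/(\kappa+1)>2/3$, this exceeds the total affectance $O(n^{2/3-\kappa/2})$ of all victims and all other chains. This proves (a). A head has slack in $[\delta,2\delta]$ within its own chain, which gives (b) and (c). Finally, jammers are within distance $o(\sqrt n)$ of each other and at distance $\Omega(\sqrt n)$ from the victims, which gives (d).
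\end{IEEEproof}

The next lemma bounds the lead of a victim over a jammer in terms of the arrivals alone. For $g\in G$ and $l\in J$ write
\[
D_{gl}(s,t)=\sum_{\tau=s+1}^{t}\bigl(A_g(\tau)-A_l(\tau)\bigr),
\]
and let $\Delta_{gl}(t)=Q_g(t)-Q_l(t)$.

\begin{lemma}\label{lem:lead}
Suppose that only links of $J\cup G$ are served from time $t_0$ on. Then, for $t>t_0$,
\begin{multline*}
\Delta_{gl}(t)\le\max\Bigl\{\Delta_{gl}(t_0)+D_{gl}(t_0,t),\\
1+\max_{t_0\le s<t}D_{gl}(s,t)\Bigr\}.
\end{multline*}
\end{lemma}
\begin{IEEEproof}
When GMS rejects a victim, Lemma~\ref{lem:struct}(a) shows that the violated constraint belongs to a head already accepted. By Lemma~\ref{lem:struct}(d), every jammer scanned later is rejected too. Consequently, if $l$ is served, then every victim with a strictly longer queue is served.

Service thus cannot increase $\Delta_{gl}$ when $\Delta_{gl}\ge1$, and otherwise increases it by at most $1$. Hence
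\[
\Delta_{gl}(t+1)\le\max\{\Delta_{gl}(t),1\}+D_{gl}(t,t+1),
\]
and the lemma follows by induction.
\end{IEEEproof}

\begin{theorem}\label{th:ind}
There is a constant $c=c(\kappa)>0$ such that, in the model of Section II, w.h.p.\ some rate vector in $n^{-c}\Lambda$ has the following property. Under Poisson arrivals at these rates, independent across links and slots, the total backlog of GMS grows linearly almost surely, for every tie-breaking rule and every initial state.
\end{theorem}
\begin{IEEEproof}
Give each jammer rate $\lambda$, each victim rate $\lambda^2$, and all other links rate $0$. Both $J$ and $G$ are feasible, so this vector lies in $2\lambda\Lambda$. We may thus take $c=\zeta/(16K+16)$.

\textbf{Phase I: most slots are good.} Extend the arrival process to all integer times. Call slot $t$ \emph{good} if the following two conditions hold.
\begin{enumerate}
\item[(i)] In some chain, every member receives at least $7$ packets in slot $t$. Let $T$ be the first such chain in a fixed numbering.
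\item[(ii)] All but at most $c_2\sqrt n$ victims $g$ satisfy
\begin{equation}\label{eq:sup}
A_g(t)+\sup_{s\le t-1}D_{gl}(s,t-1)\le5
\end{equation}
for every $l\in T$.
\end{enumerate}

Each chain meets (i) independently, with probability $\Omega(\lambda^{7(K+1)})=\Omega(n^{-7\zeta/8})$. So (i) fails with probability $\exp(-\Omega(n^{\zeta/8}))$.

For fixed $g$ and $l$, the arrivals in one slot satisfy
\[
\Ex\,\lambda^{-(A_g-A_l)}=\exp\bigl(\lambda^2(\lambda^{-1}-1)+\lambda(\lambda-1)\bigr)=1 .
\]
As $s$ decreases, $\lambda^{-(A_g(t)+D_{gl}(s,t-1))}$ is therefore a nonnegative martingale, with mean $\exp(\lambda-\lambda^2)\le e$. By the maximal inequality, (\ref{eq:sup}) fails with probability at most $e\lambda^6$.

The left side of (\ref{eq:sup}) does not involve the jammers' arrivals in slot $t$, so it is independent of the choice of $T$. The expected number of exceptional victims is thus $O(M\lambda^6)=O(\sqrt n\lambda^3)$. By Markov's inequality, a slot fails to be good with probability $O(\lambda^3)$. Goodness is a stationary function of i.i.d.\ arrivals. By the ergodic theorem, the long-run fraction of slots that are not good is $O(\lambda^3)$ almost surely.

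\textbf{Phase II: good slots serve few victims.} Links outside $J\cup G$ receive no packets, so none is served after some finite time $t_0$. Lemma~\ref{lem:lead} applies on each sample path. Almost surely $D_{gl}(t_0,t)\to-\infty$ for all pairs $g,l$, so the first term of its bound is eventually negative.

Consider a good slot $t$ after that point. For $l\in T$ and a nonexceptional victim $g$, we have $D_{gl}(s,t)\le5-7=-2$ for all $s<t$. Hence $Q_g(t)<Q_l(t)$. At most $c_2\sqrt n$ victims are therefore scanned before the last member of $T$. By Lemma~\ref{lem:struct}(b), all of $T$ is accepted. By Lemma~\ref{lem:struct}(c), at most $C_2\sqrt n$ victims are served.

The victims thus receive long-run total service at most $C_2\sqrt n+M\cdot O(\lambda^3)=O(\sqrt n)$ per slot. Their total arrival rate is $M\lambda^2=(1-o(1))\sqrt n/\lambda$, which is larger. Their backlog grows linearly.
\end{IEEEproof}

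\section{Related Work}

Tassiulas and Ephremides \cite{TE} characterized the capacity region and proved the optimality of maximum weight scheduling. Dimakis and Walrand \cite{DW} introduced local pooling as a sufficient condition for the optimality of GMS. They also showed that random fluctuations of the arrivals can give stability when this condition fails. Joo, Lin and Shroff \cite{JLS} identified the efficiency ratio of GMS with the local pooling factor, and bounded its worst case between $1/6$ and $1/3$ in geometric graphs with hop-based interference. The idea of delivering packets to one maximal set at a time, used in (\ref{eq:traffic}), comes from this line of work. Our task was to find and balance the maximal sets.

Wildman and Weber \cite{WW} studied the local pooling factor of random networks under primary interference. It lies between $1/2$ and $2/3$ in sufficiently dense Erd\H{o}s--R\'enyi and geometric graphs. Theorem~\ref{th:eff} answers the corresponding question for the physical model at constant density.

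The closest result is that of Le, Modiano, Joo and Shroff \cite{Le}. They used local pooling to show that GMS has vanishing throughput in the worst case under the physical model, and proposed interference localization as a remedy. Ganesan \cite{Gan} recently determined the worst-case completion time of maximal schedules under cumulative interference, and found a loss linear in the number of stations. The observation that a nearly saturated receiver can block distant links belongs to this worst-case literature. There the placement is chosen to produce the failure. Here it is random, and Theorem~\ref{th:ind} also dispenses with coordinated arrivals.

Brar, Blough and Santi \cite{BBS} gave an approximation bound for a greedy algorithm that builds a transmission frame on a random placement. That is a static problem with known demands. For dynamic traffic, efficiency ratios independent of the network size are obtained, for a bounded ratio of link lengths, by the localized algorithm of Zhou \emph{et al.}\ \cite{Zhou} in their linear power setting and by the distributed algorithm of \'Asgeirsson, Halld\'orsson and Mitra \cite{AHM}.

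\section{Discussions}

\emph{Comparison with localized scheduling.} A standard localized rule has constant efficiency on our networks. Color the unit cells as in Lemma~\ref{lem:color}, activate the colors in turn, and let each active cell serve its longest queue. Every backlogged cell is then served at a constant rate. A feasible set has $O(1)$ senders per cell, since any two links in a cell have affectance $\Omega(1)$ on each other. So the total rate of a cell is $O(1)$ throughout $\Lambda$, and the rule has efficiency ratio $\Omega(1)$. By Theorem~\ref{th:eff}, this exceeds the ratio of centralized GMS by a factor $\Theta(n/\log\log n)$.

\emph{Safety margins.} Running GMS with a higher constant SINR threshold does not remove the collapse. The proofs apply to any $\sigma$ for which the tolerable interference remains positive, and a receiver blocks other links as soon as the enforced budget is nearly used up. The methods of \cite{Le,Zhou} instead reserve a separate part of the budget for distant transmitters. That device was introduced to allow local decisions, and it also stops one receiver from blocking the network.

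\emph{Limitations.} The results are asymptotic and do not contradict the simulations of \cite{Zhou}, which use $250$ links. They concern GMS with exact feasibility tests and without fading. In each instability result the traffic depends on the realized network. Theorem~\ref{th:main}(b) uses equal rates and correlated arrivals, while Theorem~\ref{th:ind} uses unequal rates and independent arrivals. We have not settled the case in which rates are equal and arrivals are independent. The exponent $c$ in Theorem~\ref{th:ind} is small, and we do not know its best value.

\section{Conclusion}

On a uniformly random network of constant density under the physical interference model, GMS guarantees a total throughput of $(1+o(1))\ln\ln n/\ln(1+2/\kappa)$ packets per slot for equal-rate traffic that may be correlated across links. Its efficiency ratio is $\Theta(\log\log n/n)$, and the ratio remains polynomially small when arrivals are restricted to be independent and Poisson. Two questions remain open: the exact exponent under independent arrivals, and the stability threshold when those arrivals also have equal rates.

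\appendices

\section{Proof of Lemma \ref{lem:spread}}
\begin{IEEEproof}
It suffices to obtain the bound $(1+O(\varepsilon))k_n/n$, with an absolute implicit constant, for $\varepsilon<\min\{r/2,1/6\}$. We give equal weight to a large family of chains and discard those that pass through an overloaded link.

\emph{Scales.} Let $\delta_1=k_n^{-1/2}$ and $b_0=(1+\alpha)^{1/(1+\varepsilon)}$. Let $K$ be the least integer with
\[
\delta_1^{\,b_0^{K-2}}\le n^{-\kappa/2}\ln n ,
\]
and choose $b\le b_0$ so that $\delta_{K-1}=n^{-\kappa/2}\ln n$. Then $b\to b_0$ and $K=(1+\varepsilon+o(1))k_n$.

Since $\delta_K=o(n^{-\kappa/2})$, every chain is a maximal feasible set, by Lemma~\ref{lem:chain}(c) and (F2). By Lemma~\ref{lem:chain}(a), chains have diameter $o(\sqrt n)$. So there is a square $\mathcal D'\subset\mathcal D$ of area $n'=(1-o(1))n$ such that any chain whose head has its sender in $\mathcal D'$ has all its senders in $\mathcal D$. The areas $H_u$, $u\ge2$, all tend to infinity, and there is a constant $u_0\ge1$ with $H_u\ge K^{10}$ for $u>u_0$.

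\emph{Labels.} Couple $E$ with a Poisson process of links of intensity $1-\varepsilon$ that it contains w.h.p. Cut $\mathcal D$ into equal cells of side between $\varepsilon/2$ and $\varepsilon$, and keep the Poisson links whose senders are alone in their cells. The kept links have intensity at least $1-2\varepsilon$, and different cells are independent. By Lemma~\ref{lem:color}, they split into $O(1)$ feasible sets.

Independently give each kept link at most one label in $\{0,\dots,K\}$, so that label $u$ has intensity
\[
q_u=\begin{cases}\varepsilon/(u_0+1),&u\le u_0,\\ (1-3\varepsilon)/K,&u>u_0.\end{cases}
\]
Intensities are taken with respect to area times $\nu$. The joint intensity of distinct labeled links is the product of their intensities if they lie in distinct cells, and is zero otherwise. The members of one chain always lie in distinct cells, by Lemma~\ref{lem:chain}(c). Thus the product formula is exact for the first moments below and is an upper bound for the second moments.

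\emph{Weights.} Narrow each annulus of Lemma~\ref{lem:chain}(b) to a sector of area exactly $H_u$, by a rule that commutes with translations. Call a chain \emph{admissible} if its head has its sender in $\mathcal D'$, each $i_u$ with $u\ge2$ lies in its sector, and each $i_u$ has label $u$. Put
\[
w_0=\frac1{q_0n'\nu(\mathcal N)},\quad w_1=\frac1{q_1c_0\delta_1\nu(\mathcal N)},\quad w_u=\frac1{q_uH_u},
\]
the last for $u\ge2$. Give each admissible chain the weight $\prod_{u=0}^K w_u$. We have $w_1=O(\sqrt K)$, $w_u=o(1)$ for $2\le u\le u_0$, and $w_u\le K^{-8}$ for $u>u_0$. Hence
\begin{equation}\label{eq:prod}
\prod_{u\ge1}(1+w_u)=O(\sqrt K).
\end{equation}

Given the earlier members, integrating $q_uw_u$ over the allowed choices of $i_u$ gives exactly $1$. So the total weight $Z$ of admissible chains has $\Ex Z=1$.

\emph{Overlaps.} Fix a link $l$ and a stage $v\ge1$. The factors $q_uw_u$, $u<v$, define a probability measure on prefixes $(i_0,\dots,i_{v-1})$. Under it, the sender of the head is uniform in $\mathcal D'$ and independent of the shape of the prefix. The probability that $l$ is an allowed next member is therefore at most $H_v/n'$ for $v\ge2$, and at most $c_0\delta_1/n'$ for $v=1$. Let $\mu_v$ be this bound multiplied by $w_v$, and let $\mu_0=w_0$. Then
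\[
\mu_v=O(1/n)\ \ (v\le u_0),\qquad \mu_v=\mu\ \ (v>u_0),
\]
where $\mu=K/((1-3\varepsilon)n')$.

Because of the labels, two admissible chains can share a link only at the same stage. Fix one chain and a nonempty set $I$ of stages, with least element $v$. Conditionally on the presence of that chain, the expected weight of the chains that share exactly the stages $I$ with it is at most
\[
\Phi(I)=\mu_v\prod_{u\in I\setminus\{v\}}w_u .
\]
To see this, integrate stages $K,K-1,\dots,v+1$ in that order. An unshared stage contributes at most $1$, and a shared stage $u$ contributes at most $w_u$. The remaining stages contribute at most $\mu_v$.

Disjoint pairs of chains contribute at most $1$ to $\Ex Z^2$. By (\ref{eq:prod}),
\[
\operatorname{Var}Z\le\sum_{I}\Phi(I)=O(K^{5/2}/n)=o(1).
\]
So $Z=1+o(1)$ w.h.p.

\emph{Overloaded links.} Condition on the presence of a given link with label $u$. Let $Y$ be the weight of the admissible chains through it, and let $\bar Y=\Ex Y\le\mu_u$. Call the link \emph{overloaded} if $Y>(1+\varepsilon)\mu$.

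If $u\le u_0$, every $I$ containing $u$ has least element at most $u_0$. Hence
\[
\Ex Y^2\le\bar Y\sum_{I\ni u}\Phi(I)=\bar Y\cdot O(\sqrt K/n),
\]
and $\Ex[Y;\text{overloaded}]\le\Ex Y^2/\mu=\bar Y\cdot O(K^{-1/2})$.

If $u>u_0$, pairs of chains that share only stage $u$ contribute at most $\bar Y^2$ to $\Ex Y^2$. In every other $I$ containing $u$, the largest element exceeds $u_0$ and differs from the least. Therefore
\begin{align*}
\operatorname{Var}Y&\le\bar Y\Bigl(\sum_v\mu_v\Bigr)\Bigl(\sum_{v>u_0}w_v\Bigr)\prod_{v\ge1}(1+w_v)\\
&=\bar Y\cdot O(\mu K^{-5}).
\end{align*}
For an overloaded link, $Y-\bar Y\ge\varepsilon\mu$ and $Y-\bar Y\ge\varepsilon Y/2$. Thus $Y\le2(Y-\bar Y)^2/(\varepsilon^2\mu)$, and $\Ex[Y;\text{overloaded}]=\bar Y\cdot O(K^{-5})$.

For each label $u$, integrating $q_u\bar Y$ over the link gives $\Ex Z=1$. The expected weight of all chains through overloaded links is thus at most
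\[
(u_0+1)\,O(K^{-1/2})+K\cdot O(K^{-5})=o(1).
\]
Discard these chains. By Markov's inequality, w.h.p.\ the remaining weight is $1+o(1)$. After normalization, every link appears with probability at most $(1+\varepsilon+o(1))\mu=(1+O(\varepsilon))k_n/n$.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:short}}
\begin{IEEEproof}
We have $\delta_1=\delta^{\,b^{1-K}}$ and $n^{-\kappa}\le\delta\le n^{-1/2}$. Hence
\[
\max\{n^{-1/2},n^{-(\kappa-2)/4}\}\le\delta_1\le n^{-\Omega(1)},
\]
which gives $n^{1-\kappa/2}=o(\delta_1)$.

Couple $E$ so that w.h.p.\ it contains $K+1$ independent Poisson processes $\Pi_0,\dots,\Pi_K$ of links, each of intensity $1/(2K+2)$. In the central quarter of a box, choose $\Omega(L^2)$ unit squares at a large constant distance from each other. Except with probability $\exp(-\Omega(L^2))$, a constant fraction of them contain a link of $\Pi_0$ with displacement in $\mathcal N$. Pick one such link from each.

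Their regions from Lemma~\ref{lem:seed} are disjoint and have total area $\Omega(L^2\delta_1)=\Omega(n^{1/6})$. Except with probability $\exp(-\Omega(n^{1/6}))$, some link of $\Pi_1$ therefore completes a seed. Fix one such seed.

For a given offset, choose $i_u$ from $\Pi_u$ for $u=2,\dots,K$. Each annulus of Lemma~\ref{lem:chain}(b) has radius
\[
O(\delta^{-1/(\kappa+1)})=O(n^{1/2-1/(2\kappa+2)}\ln n)=o(L),
\]
since $3\kappa>2\kappa+2$. It thus lies inside the box. Its area is $\Omega(\delta_1^{-1/\kappa})=n^{\Omega(1)}$, so each step fails with probability at most $\exp(-n^{\Omega(1)})$. There are polynomially many boxes and offsets, and a union bound finishes the proof.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:fragile}}
\begin{IEEEproof}
In this proof, fix $b>1+\alpha$ with $b^{1-\varepsilon}<1+\alpha$. Let $\delta_1=1/\ln n$ and $\delta_{u+1}=\delta_u^{\,b}$. Then $b^k\le(\ln n)^{1-\Omega(1)}$, so $\delta_k\ge2/n$.

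Fix a link $j$ and suppose that it is $k$-fragile. List the affectances of a witnessing set as $a_1\ge a_2\ge\cdots$, and put $s_u=1-a_1-\dots-a_u\ge0$. The last of these residuals is at most $1/n$, so there is a first index $u\le k$ with $s_u\le\delta_u$. We have $a_1\ge1/(2k)$. For $2\le v\le u$,
\[
ka_v\ge s_{v-1}-1/n\ge\delta_{v-1}/2 .
\]

We bound the expected number of sequences of $u$ distinct links with these properties. By (F1), the expected number of choices for the $v$th link, $v\ge2$, is $O(k\delta_{v-1}^{-\alpha})$. Given these links, $a_1$ must be at least $1/(2k)$ and lie in an interval of length $\delta_u$. By (F1) again, the expected number of choices for the first link is $O(k^2\delta_u)$. For a constant $C$, the expected number of sequences is thus at most
\[
(Ck)^{u+1}\,\delta_u\prod_{v<u}\delta_v^{-\alpha}\le(Ck)^{u+1}\,\delta_u^{\,1-\alpha/(b-1)},
\]
where we used $\sum_{v<u}b^{v-1}\le b^{u-1}/(b-1)$.

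The exponent $1-\alpha/(b-1)$ is positive, and $b^{u-1}=\Omega(u+1)$. So the last bound is at most $(Ck/(\ln n)^{c'})^{u+1}$ for a constant $c'>0$. Summing over $u\ge1$ shows that $j$ is $k$-fragile with probability $O(k^2/(\ln n)^{2c'})=o(k^{-2})$. Markov's inequality completes the proof.
\end{IEEEproof}

\end{document}
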